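\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\M}{\mathcal{M}_D}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof that Fully Trained Bayesian Neural Networks\\ Have Vanishing Loss Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-based adversarial attacks follow the derivative of the loss with respect to the input. A theorem of Carbone et al.\ states that, for a fully trained overparametrized Bayesian Neural Network (BNN) in the large data limit, the posterior average of this derivative is zero almost everywhere on the data manifold. We prove the theorem in a few lines. The loss is nonnegative on the whole input space and zero on the data, so data points are minima and the gradient there is zero. The conclusion holds for almost every individual network, for every prior, and for a data manifold of arbitrary regularity. No cancellation between networks takes place.
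\end{abstract}

\section{Introduction}

A small change to the input of an accurate Neural Network (NN) can alter its prediction \cite{szegedy}, and such changes are usually found by following the input gradient of the loss \cite{goodfellow,madry}. Carbone, Wicker, Laurenti, Patane, Bortolussi and Sanguinetti \cite[Theorem~1]{carbone} stated that a BNN offers no such gradient to follow: in the overparametrized, large data limit, its posterior average vanishes on the data manifold.

Their argument starts from the fact that a fully trained network has zero loss on the manifold, which removes the tangential part of the gradient. For the normal part, they use local coordinates to construct a function with the same values on the manifold and the opposite normal loss gradient. They realise it as a network by universal approximation, and appeal to an uninformative prior to make the two contributions cancel.

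In this paper we observe that zero loss removes the normal part too. Zero is the smallest value the loss can take anywhere in the ambient space, so Fermat's rule for an interior minimum applies in all directions at once.

Our contributions are:
\begin{itemize}
\item A proof of the theorem of \cite{carbone} that uses only Tonelli's theorem and Fermat's rule.
\item A stronger conclusion under fewer hypotheses: the gradient vanishes network by network, with no condition on the prior or on the manifold.
\item As a complement, which the main proof does not use, a derivation from Bayes' rule that finite-data posterior gradients tend to zero in two standard models.
\end{itemize}

\paragraph{Related Work}
The closest work is the sequel by Bortolussi et al.\ \cite{bortolussi}. It describes the averaging step of \cite{carbone} as a conjecture, and proves it through the Gaussian Process (GP) limit when the data manifold is a subspace. It also studies normal derivatives of the network output, about which our theorem says nothing. A referee of \cite{carbone} outlined a simpler argument based on the Bernstein--von Mises theorem \cite{reviews}. We know that outline only through the meta-review and the authors' reply, which notes that its basic version requires a fixed parametric model. Our proof needs no limit theorem for posteriors and allows infinite width.

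That a zero of a nonnegative loss is a minimum is a routine observation in weight space (see, e.g., \cite{cooper}); we apply it in input space. It is also known in practice that saturated networks have vanishing input gradients without being robust \cite{carlini,brendel}. Feng et al.\ \cite{feng} found this effect in the experiments of \cite{carbone}, while explicitly leaving the theoretical analysis uncontested.

\section{Bayesian Neural Networks and Input Gradients}
\label{sec:setting}

Let $q$ be the distribution of the inputs. Its support $\M\subset\R^d$ is the \emph{data manifold}, and ``almost every $\x$'' refers to $q$. The ground truth at $\x\in\M$ is $\tilde f(\x)$. A network $f(\x,\w)$ is defined for all $\x\in\R^d$. Its weights $\w$ may be a finite vector or, at infinite width, a measure over units. All functions are jointly measurable. A BNN is an ensemble of networks with weights drawn from the posterior $p(\w|D)$, and $\langle\cdot\rangle_{p(\w|D)}$ denotes the ensemble average.

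A prediction $u$ is compared with a ground truth $y$ through a loss satisfying
\[
\ell(u,y)\ge 0,\qquad \ell(y,y)=0.
\]
The two examples in \cite{carbone} are the squared loss and the cross-entropy. We write
\[
L(\x,\w)=\ell\big(f(\x,\w),\tilde f(\x)\big),\qquad
\nabla_\x L(\x,\w)=\nabla_{\x'}\,\ell\big(f(\x',\w),\tilde f(\x)\big)\Big|_{\x'=\x}.
\]
As in \cite{carbone}, the gradient is assumed to exist. The ground truth is held fixed while the input moves, as it is in an attack.\footnote{If the ground truth instead moves with $\x'$, through any extension of $\tilde f$ to a neighbourhood of $\M$, the proof of Theorem~\ref{thm:main} is the same.} For example, the Fast Gradient Sign Method (FGSM) replaces $\x$ by $\x+\epsilon\,\mathrm{sgn}\langle\nabla_\x L(\x,\w)\rangle_{p(\w|D)}$.

In the large data limit, the training objective is the risk
\[
R(\w)=\int L(\x,\w)\,q(d\x).
\]
A \emph{fully trained overparametrized BNN} is, in \cite{carbone}, an ensemble of networks that meet the conditions of \cite{rotskoff} and whose training has fully converged. We use only two parts of this hypothesis, both recorded in the supplement of \cite{carbone}:
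\begin{itemize}
\item[(O)] \emph{The target is representable:} $f(\cdot,\w^*)=\tilde f$ almost everywhere, for some $\w^*$.
\item[(T)] \emph{Training is complete:} $p(\w|D)$-almost every $\w$ minimises $R$.
\end{itemize}

\section{Vanishing gradients of fully trained ensembles}

The following statement contains Theorem~1 of \cite{carbone}, which is equation \eqref{eq:main} under the additional assumption that $\M$ is smooth almost everywhere.

\begin{theorem}\label{thm:main}
Consider a fully trained overparametrized BNN in the large data limit. For almost every $\x\in\M$, we have $\nabla_\x L(\x,\w)=\mathbf 0$ for $p(\w|D)$-almost every $\w$. In particular, almost everywhere on $\M$,
\begin{equation}\label{eq:main}
\langle\nabla_\x L(\x,\w)\rangle_{p(\w|D)}=\mathbf 0.
\end{equation}
\end{theorem}

\begin{proof}
By (O) and (T), $0\le R(\w)\le R(\w^*)=0$ for almost every $\w$. Since $L\ge0$, Tonelli's theorem gives
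\[
\int\langle L(\x,\w)\rangle_{p(\w|D)}\,q(d\x)=\langle R(\w)\rangle_{p(\w|D)}=0.
\]
Hence, for almost every $\x$, we have $L(\x,\w)=0$ for almost every $\w$. For such a pair, the function $\x'\mapsto\ell(f(\x',\w),\tilde f(\x))$ is nonnegative on all of $\R^d$ and zero at $\x'=\x$. It has a minimum there, so its gradient there is zero. Averaging over $\w$ gives \eqref{eq:main}.
\end{proof}

\paragraph{The meaning of full training}
The proof uses (O) and (T) only to obtain $R(\w)=0$, which is also where the argument of \cite{carbone} begins. One might prefer to read ``fully converged'' as stationarity, without presupposing a global minimum. Zero risk is then just as immediate, by an argument given for the squared loss in \cite[Section~2.2]{rotskoff}.

The infinitely wide networks of \cite{rotskoff} have the form $f(\x,\w)=\int\varphi(\x,\z)\,\w(d\z)$, where the signed measure $\w$ assigns output weights to the units $\varphi(\cdot,\z)$. Both \cite{rotskoff} and \cite{carbone} assume that the units are \emph{discriminating}: if $\int g(\x)\varphi(\x,\z)\,q(d\x)=0$ for all $\z$, then $g=0$ almost everywhere. The network is \emph{stationary} if the first variation of the risk in each output weight is zero, that is,
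\begin{equation}\label{eq:stationary}
\int\partial_u\ell\big(f(\x,\w),\tilde f(\x)\big)\,\varphi(\x,\z)\,q(d\x)=0\qquad\text{for all }\z.
\end{equation}

\begin{lemma}
Let $\ell(u,y)$ be convex and differentiable in $u$. A stationary network with discriminating units has $R(\w)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:stationary} and the discriminating property, $\partial_u\ell(f(\x,\w),\tilde f(\x))=0$ for almost every $\x$. By convexity, $f(\x,\w)$ then minimises $\ell(\cdot,\tilde f(\x))$, whose minimum is zero.
\end{proof}

Theorem~\ref{thm:main} therefore holds under either reading, without any theorem on training dynamics.

\section{Consequences and limitations}
\label{sec:consequences}

\begin{itemize}
\item \emph{The property is not specific to Bayesian inference.} The proof applies to every distribution on fully trained networks, including a point mass. The symmetry lemma \cite[Lemma~2]{carbone} starts from a fully trained network and a data point with nonzero normal loss gradient. For each such network, these points form a null set.

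\item \emph{Random labels can be included.} Let $\tilde f(\x)$ be the vector of conditional class probabilities, and take $\ell(u,y)=\sum_k y_k\log(y_k/u_k)\ge0$. This differs from the label-averaged cross-entropy by a term independent of $u$. Under (O) and (T), the label-averaged gradient therefore vanishes. The gradient for a single noisy label need not.

\item \emph{A zero gradient does not exclude adversarial examples.} With $\mathrm{sgn}\,0=0$, the theorem shows that FGSM and its iterates do not move from almost any data point. It gives no control at nearby points. Take $\M=[0,1]\times\{0\}$, $\tilde f=0$, the squared loss, and $f(\x)=ax_2$. The risk is zero, but the loss at height $\epsilon$ is $a^2\epsilon^2$, which can be arbitrarily large. An attack with a random start sees a nonzero gradient.

\item \emph{The theorem concerns the limiting ensemble,} as it does in \cite{carbone}. Along an arbitrary sequence of predictors, a loss tending to zero does not force the gradient to do so. In the preceding example, $f_N(\x)=1/N+Nx_2$ has loss $N^{-2}$ on $\M$ and loss gradient $(0,2)$. The supplement rules out this behaviour for the posteriors of two standard models. These include softmax classifiers, whose loss is never exactly zero at finite weights.
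\end{itemize}

\section{Conclusions}

The expected loss gradient of a fully trained BNN vanishes because almost every member of the ensemble already minimises the loss, as a function of the input, at almost every data point. The geometry of the data and the symmetry of the prior play no part. Any advantage in robustness of Bayesian over deterministic networks must therefore be sought in other quantities, such as the behaviour of the predictions away from the data or at finite sample size.

\clearpage
\appendix
\begin{center}
\textbf{\large Supplementary results and proofs}
\end{center}

\section{Posteriors with finitely many data}

Nothing below is needed for Theorem~\ref{thm:main}. Here we drop hypothesis (T) and let the amount of data grow in Bayes' rule. Let $\x_1,\x_2,\dots$ be independent samples from $q$, fix $\beta>0$ and a prior $p$, and write $\langle\cdot\rangle_N$ for the average under
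\[
p(d\w|D_N)=Z_N^{-1}\exp\Big(-\beta\sum_{i=1}^N L(\x_i,\w)\Big)\,p(d\w).
\]
The loss is either the squared loss or the softmax cross-entropy. In the second case, $f$ now denotes the vector of logits.

Fermat's rule is replaced by a quantitative form, the familiar self-bounding property of smooth nonnegative losses \cite{srebro}. For the squared loss, $\|\nabla_u\ell\|^2=4\ell$. For the cross-entropy, with $s=\mathrm{softmax}(u)$ and correct class $y$,
\[
\|\nabla_u\ell\|^2=(1-s_y)^2+\sum_{k\ne y}s_k^2\le2(1-s_y)^2\le-2\log s_y=2\ell.
\]
In both cases the chain rule gives
\begin{equation}\label{eq:self}
\|\nabla_\x L(\x,\w)\|\le2\sqrt{L(\x,\w)}\;\|\nabla_\x f(\x,\w)\|.
\end{equation}

\section{Convergence of the posterior gradients}

We first treat GP priors, which model infinitely wide BNNs. No assumption is made on the shape of $\M$. The bound on the error of the posterior mean in the proof is standard; see \cite{kanagawa}.

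\begin{proposition}
Let the loss be squared, and let the prior be a centred scalar GP on $\R^d$ with $C^1$ paths. Suppose that $\tilde f$ is the restriction to $\M$ of a function in its reproducing kernel Hilbert space. Then, almost surely, $\langle\|\nabla_\x L(\x,\w)\|\rangle_N\to0$ for every $\x\in\M$.
\end{proposition}

\begin{proof}
Fix the inputs $\x_i$. Put $Y_i=f(\x_i)+\varepsilon_i$, with independent centred Gaussian noise of variance $\sigma^2=1/(2\beta)$. Let $\E$ and $\|\cdot\|_2$ refer to the prior and this noise. The posterior is the law of $f$ given $Y_i=\tilde f(\x_i)$ for $i\le N$. The assumption on $\tilde f$ says that $\tilde f(\x)=\E[\xi f(\x)]$ for some $\xi$ in the $L^2$-closed span of the values of $f$.

Let $P_N$ be the orthogonal projection onto the span of $Y_1,\dots,Y_N$, and let $U$ be $f(\x)$ or $\partial_jf(\x)$. By Gaussian conditioning, $U$ has posterior variance $\|U-P_NU\|_2^2$. Its posterior mean is obtained from $P_NU$ by replacing each $Y_i$ with $\tilde f(\x_i)=\E[\xi Y_i]$, so it equals $\E[\xi P_NU]$. Put $A=1+\|\xi\|_2^2$ and $s_N=\|f(\x)-P_Nf(\x)\|_2$. Then
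\[
\langle L\rangle_N=s_N^2+\big(\E[\xi(P_Nf(\x)-f(\x))]\big)^2\le As_N^2,
\qquad
\langle\|\nabla_\x f\|^2\rangle_N\le A\,\E\|\nabla_\x f(\x)\|^2.
\]
By \eqref{eq:self} and Cauchy--Schwarz, $\langle\|\nabla_\x L\|\rangle_N\le2As_N(\E\|\nabla_\x f(\x)\|^2)^{1/2}$. The last factor is finite because $\nabla_\x f(\x)$ is Gaussian.

It remains to show that $s_N\to0$. Almost surely, every open set meeting $\M$ contains infinitely many $\x_i$, as one checks on a countable base. A GP with continuous paths is continuous in $L^2$. Given $\delta>0$ and $n$, for large $N$ there are thus $n$ indices $i\le N$ with $\|f(\x_i)-f(\x)\|_2\le\delta$. The mean of the corresponding $Y_i$ lies within $\delta+\sigma/\sqrt n$ of $f(\x)$ in $L^2$. Hence $\limsup_N s_N\le\delta+\sigma/\sqrt n$, which is arbitrarily small.
\end{proof}

We next treat finite networks of any size sufficient to fit the target. Bounding $Z_N$ from below and then discarding weights of small likelihood is the usual scheme for posterior consistency \cite{schwartz}.

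\begin{proposition}
Let $\M$ be compact. Fix a feed-forward network with an affine last layer, $C^1$ activations with bounded derivative, and a nondegenerate Gaussian prior. Suppose that, for some $\w^*$, either
\begin{itemize}
\item[(a)] the loss is squared and $f(\cdot,\w^*)=\tilde f$ on $\M$; or
\item[(b)] the loss is the cross-entropy and, throughout $\M$, the correct logit of $f(\cdot,\w^*)$ exceeds all others by at least $1$.
\end{itemize}
Then, for almost every $\x\in\M$, almost surely $\langle\|\nabla_\x L(\x,\w)\|\rangle_N\to0$.
\end{proposition}

\begin{proof}
Throughout, $N$ is large, and $c,C,k$ are positive constants independent of $N$ and $\w$ whose values may change. For bounded inputs, $f$ and its first derivatives in $(\x,\w)$ are bounded by a polynomial in $\|\w\|$. In case (a) the target is therefore Lipschitz on $\M$, and in case (b) distinct classes are a positive distance apart. Consequently, on $\M\times\{\|\w\|\le T\}$ with $T\ge1$, the function $L$ is $CT^k$-Lipschitz, and $\|\nabla_\x f\|$ and $\|\nabla_\x L\|$ are at most $CT^k$.

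\emph{The normalising constant.} There are weights $\w_N$ with $\|\w_N\|\le C\log N$ and $L(\cdot,\w_N)\le1/N$ on $\M$. In case (a) take $\w^*$, and in case (b) multiply its last layer by $2\log N$. On the ball of radius $N^{-2}$ about $\w_N$ we have $L\le2/N$. This ball has prior mass at least $e^{-C\log^2N}$, so $Z_N\ge e^{-C\log^2N}$.

\emph{The data near $\x$.} For Radon measures $\mu,\lambda$ on $\R^d$, the ratio $\mu(B(\x,r))/\lambda(B(\x,r))$ has a finite limit as $r\to0$ for $\lambda$-almost every $\x$ \cite[Theorem~2.12]{mattila}. Taking $\mu$ to be Lebesgue measure and $\lambda=q$, almost every $\x$ satisfies $q(B(\x,r))\ge cr^d$ for small $r$, with $c$ depending on $\x$. Fix such an $\x$ and put $\delta=N^{-1/(4d+2)}$. The number $n_N$ of the first $N$ inputs in $B(\x,\delta^2)$ is binomial, with mean
\[
m_N\ge cN\delta^{2d}=c\sqrt N/\delta.
\]
By Chernoff's bound, $n_N<m_N/2$ has probability at most $e^{-m_N/8}$. By Borel--Cantelli, almost surely $n_N\ge c\sqrt N/\delta$ for all large $N$.

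\emph{The average.} Put $T=\log^2N$ and split $\langle\|\nabla_\x L\|\rangle_N$ into three parts.
\begin{itemize}
\item Weights with $\|\w\|>T$ contribute at most
\[
Z_N^{-1}\int_{\|\w\|>T}C\|\w\|^k\,p(d\w)\le e^{C\log^2N-c\log^4N}.
\]
\item Weights with $\|\w\|\le T$ and $L(\x,\w)\le\delta$ contribute at most $CT^k\sqrt\delta$, by \eqref{eq:self}.
\item Weights with $\|\w\|\le T$ and $L(\x,\w)>\delta$ have loss at least $\delta-CT^k\delta^2\ge\delta/2$ at each of the $n_N$ nearby inputs. Their likelihood is at most $e^{-c\sqrt N}$, so they contribute at most $CT^ke^{C\log^2N-c\sqrt N}$.
\end{itemize}
All three bounds tend to zero.
\end{proof}

\end{document}
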